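# On the Tail Threshold of the MMSE Conjecture: Symmetric Priors, Light Tails, and Stretched-Exponential Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The MMSE conjecture asserts that the optimal denoising error, as a function of the Gaussian noise level, determines a real distribution up to translation and reflection. It was recently shown to be false without restrictions. We study which tail conditions restore it for symmetric distributions. We prove that it holds among all symmetric laws with tails $\exp(-c|x|^\gamma)$, $\gamma>1$, with no condition on support or cumulants. We also prove that it fails for stretched-exponential tails: continuum many symmetric laws with $\mathbb E\exp(|X|^{1/100})<\infty$ share one denoising error curve. The conjecture therefore has a critical tail exponent, which lies in $[1/100,1]$.

## 1 Introduction

A diffusion model is trained to denoise data at many noise levels. The best attainable loss at each level is the minimum mean-square error (MMSE), and the resulting curve determines the entropy of the noisy data (Guo et al., 2005; Kong et al., 2023). Guo et al. (2011) conjectured that, on the real line, it determines the distribution itself up to translation and reflection.

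Ledoux (2016) and Mansanarez et al. (2024) proved uniqueness under algebraic conditions on all the cumulants, the latter for symmetric priors. A recent preprint (arXiv:2612.27963) disproves the unrestricted conjecture, and proves uniqueness when one law has finite support and the other has compact support.

This raises two questions. Does a tail bound alone, such as sub-Gaussianity, give uniqueness? Is finiteness of all moments enough? For symmetric priors we show that the answers are yes and no, respectively. The first proof recovers the complex poles of the denoiser from the curve. The second constructs small clusters of atoms that cancel a small analytic difference between two curves.

## 2 Background

Let $Z$ be standard normal with density $\varphi$, independent of $X$. Put
$$Y_s=\sqrt s\,X+Z,\qquad \operatorname{mmse}_X(s)=\mathbb E\big(X-\mathbb E[X\mid Y_s]\big)^2 .$$
Let $\mathcal S_\gamma$ be the class of laws, symmetric about $0$, with $\mathbb E e^{c|X|^\gamma}<\infty$ for some $c>0$. Two such laws that differ by a translation or reflection are equal. Within $\mathcal S_\gamma$, the conjecture thus says that the curve determines the law.

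We use two descriptions of the curve. For the first, let $\gamma>1$ and set
$$M(z,s)=\mathbb E e^{zX-sX^2/2},\qquad M(z)=M(z,0).$$
The function $M(z)$ is even and entire, of order at most $\gamma/(\gamma-1)$. The density of $Y_s$ is $\varphi(y)M(\sqrt s y,s)$. With $\ell=\log M$, the optimal denoiser is $\partial_z\ell(\sqrt sy,s)$, and
$$\partial_s\ell=-\tfrac12\big(\partial_z^2\ell+(\partial_z\ell)^2\big).\tag{1}$$
The $z$-derivative of (1) is the consistency equation of the denoiser, equivalent to the score Fokker–Planck equation (Lai et al., 2023). Moreover,
$$\mathbb EX^2-\operatorname{mmse}_X(s)=\mathbb E A(\sqrt sZ,s),\qquad A=(\partial_zM)^2/M.\tag{2}$$

For the second description, write $s=e^u$ and $\Phi(a)=a\log a$. For a finite positive measure $\mu$ with finite second moment, put
$$p_\mu(y)=\int\varphi(y-\sqrt s\,x)\,\mu(dx),\qquad H_\mu(u)=-\int\Phi(p_\mu)\,dy .$$
If $X\sim\mu$, the I–MMSE identity (Guo et al., 2005) states that $\frac{d}{ds}H_\mu(\log s)=\frac12\operatorname{mmse}_X(s)$.

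Translating $\mu$ leaves $H_\mu$ unchanged, and dilating it by $e^{-v/2}$ gives $H_\mu(u-v)$. For a probability measure $\mu$ and $m>0$, we have $H_{m\mu}=mH_\mu-m\log m$.

**Table 1.** Results on identifiability from the MMSE curve.

| Work | Setting | Conclusion |
|---|---|---|
| Ledoux (2016) | Moment-determinate laws with nonnegative cumulants | Uniqueness |
| Mansanarez et al. (2024) | Symmetric determinate prior, conditions on all cumulants | Uniqueness |
| arXiv:2612.27963 | One finite and one compact support | Uniqueness |
| arXiv:2612.27963 | Unrestricted conjecture | Counterexample |
| Theorem 4.1 | $\mathcal S_\gamma$, $\gamma>1$ | Uniqueness |
| Theorem 4.2 | $\mathcal S_{1/100}$ | Continuum many laws with one curve |

## 3 Earlier identifiability results

### 3.1 Cumulant criteria

The $n$th derivative of the MMSE at $s=0$ equals minus the square of the $(n+1)$st cumulant, plus a polynomial in lower cumulants (Ledoux, 2016). Each cumulant is therefore recovered only up to a sign.

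Ledoux removes the ambiguity by assuming nonnegative cumulants. Mansanarez et al. (2024, Theorem 2.12) treat two symmetric laws, one of them determined by its moments, provided that infinitely many explicit polynomials in its cumulants are nonzero. Theorem 4.1 needs no such condition. It does require a tail bound on both laws, so neither result contains the other.

### 3.2 The unrestricted conjecture

The failure of the original conjecture is due to arXiv:2612.27963, and we do not claim it. The contribution of Theorem 4.2 is that failure occurs with symmetry, stretched-exponential tails and identical moments, for a continuum of laws. To our knowledge this is new.

### 3.3 Analyticity at zero SNR

Zhang (2026) characterizes Gaussian priors by analyticity of the MMSE at $s=0$. This is the work closest to our uniqueness proof. To our knowledge, the link between the divergent low-SNR series and the complex zeros of $M$ under the backward heat flow is due to it. We prove the form that we need, which detects every zero and its multiplicity and allows tails heavier than Gaussian.

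## 4 Tails and identifiability

### 4.1 Light tails

**Theorem 4.1 (Uniqueness).** *Let $\gamma>1$, and let the laws of $X$ and $\tilde X$ belong to $\mathcal S_\gamma$. Suppose that $\operatorname{mmse}_X(s)-\operatorname{mmse}_{\tilde X}(s)=O(s^n)$ as $s\downarrow0$, for every $n$. Then $X$ and $\tilde X$ have the same law.*

*Proof.* Letting $s\downarrow0$ shows that the variances agree. Let $z_0$ be a zero of $M\tilde M$. Proposition A.1 attaches to $z_0$ two residue integrals, one for each prior, which agree up to $O(e^{-L/|s|})$ for every $L$. Lemma A.2 gives their asymptotics.

The largest root of the Hermite polynomial $\mathrm{He}_m$ increases strictly with $m$. Comparing the leading terms therefore shows that $M$ and $\tilde M$ vanish at $z_0$ to the same order. By Hadamard's factorization theorem, $\tilde M=Me^Q$ for an even polynomial $Q$ with $Q(0)=Q''(0)=0$.

Comparing the correction terms in Lemma A.2 gives
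$$Q''(z_0)=0\ \text{ at multiple zeros},\qquad z_0Q'''(z_0)-3Q''(z_0)=0\ \text{ at simple zeros}.$$
If $M$ has infinitely many zeros, the polynomial $Q''(zQ'''-3Q'')$ vanishes identically. For a nonzero $Q$ with leading term $az^d$, its leading coefficient would be $a^2d^2(d-1)^2(d-5)$. This is nonzero because $d\ge4$ is even. Hence $Q=0$.

If $M$ has finitely many zeros, we use the theorem of Marcinkiewicz (1939): an entire function of finite order $\varrho>2$, whose zeros have exponent of convergence less than $\varrho$, is not a characteristic function. Thus $M$ and $\tilde M$ have order at most two, and again $Q=0$. ∎

For the low-SNR expansion, the exponent $1$ is sharp. If $\gamma<1$, the densities proportional to
$$e^{-|x|^\gamma}\qquad\text{and}\qquad e^{-|x|^\gamma}\big(1+\cos(|x|^\gamma\tan\tfrac{\pi\gamma}2)\big)$$
have the same moments, by Stieltjes' classical calculation. They therefore have the same expansion. Equality of the whole curves requires a different construction.

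### 4.2 Stretched-exponential tails

**Theorem 4.2 (Non-uniqueness).** *Let $\pi$ be a symmetric, finitely supported law, and let $\delta>0$. There are continuum many symmetric laws, all within total variation distance $\delta$ of $\pi$, such that:*

1. *each satisfies $\mathbb E\exp(|X|^{1/100})<\infty$;*
2. *they have the same moments of every order;*
3. *they have the same MMSE at every $s\ge0$.*

We use successive corrections at increasing resolution, as in Nash (1956). Below, $N$ is a large real number, and unspecified constants are absolute. A quantity is *negligible* if it is at most $N^C\exp(-N^{1.3})$ in absolute value, uniformly in $u$.

**Definition 4.3 (Good family).** A set $\mathcal F$ of at most $N$ symmetric, finitely supported positive measures is *$N$-good* if:

1. its members have a common mass in $[1,2-1/N]$ and common moments of every order less than $N^2$;
2. the atoms of each member lie in $[-N^{80},N^{80}]$, are at least $e^{-N^2}$ apart, and have weights at least $e^{-N}$;
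3. $\sup_u|H_\mu(u)-H_{\mu'}(u)|\le e^{-2001N}$ for all $\mu,\mu'\in\mathcal F$.

**Proposition 4.4 (One correction).** *Let $N$ be sufficiently large and let $\mathcal F$ be $N$-good. Each member has two distinct children, obtained by adding positive measures of mass at most $N^7e^{-N}$ supported in $\{N^{80}<|x|\le N^{99}\}$, such that the family of all children is $N^{5/4}$-good.*

*Proof.* Put $K=\lceil N^{5/2}\rceil$. We use the clusters $\rho,\rho_x$ and the responses $R_x=H_\rho-H_{\rho_x}$ defined in (5). Fix $\mu_0\in\mathcal F$.

*Representing the error.* For $\mu\in\mathcal F$, put
$$\Delta=H_\mu-H_{\mu_0}-a_0R_0,$$
with $a_0$ chosen so that $\Delta(+\infty)=0$. By (6), $|a_0|\le Ke^{-2001N}$ and $|\Delta|\le e^{-2000N}$ on $\mathbb R$.

By Lemma A.4, $\Delta$ is holomorphic and bounded by $N^2$ on $|\operatorname{Im}u|\le1/(4N)$. Each member has at most $2e^N$ atoms. Lemma A.3 therefore gives $|\Delta|\le e^{-N^2/4}$ for $u\le-160\log N-2$ and for $u\ge3N^2$.

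Apply Proposition A.6 to $\Delta(u-160\log N-3)$ and restore the term $a_0R_0$. We obtain
$$H_\mu(u)-H_{\mu_0}(u)=\sum_i a_iR_{x_i}(u-v_i)+\text{negligible}.\tag{3}$$
There are at most $N^5+1$ terms, and
$$|a_i|\le e^{-2N},\qquad x_i\le e^{N^{1.2}},\qquad -162\log N-3\le v_i\le5N^2.$$
After dilation by $e^{-v_i/2}$, the clusters $\rho$ and $\rho_{x_i}$ have radius at most $N^{84}$.

*Cancelling the error.* A site is a pair of points $\pm lN^{86}$, where $l\le3N^6$ is a positive integer. To place a cluster at a site, we centre half of its mass at each of the two points.

Put $b=e^{-N}$. For each $\mu\ne\mu_0$ and each term $(a,x,v)$ of (3), we use two new sites and clusters dilated by $e^{-v/2}$.

- At the first site, $\mu$ receives mass $b+a$ of $\rho_x$. Every other member receives mass $b+a$ of $\rho$.
- At the second site, $\mu$ receives mass $b$ of $\rho$. Every other member receives mass $b$ of $\rho_x$.

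Every member also receives an atom of weight $b$ at each node $jN^{96}$, $0<|j|\le K$. Call the resulting measures $\mu^*$.

Suppose that $\sqrt s\ge N^{-85}$. The original measure, the clusters and the nodes are at least $N^{86}/2$ apart. By Lemma A.3(a), their entropies add up to a negligible error. The two sites above contribute $-aR_x(u-v)$ to $H_{\mu^*}-H_{\mu_0^*}$, and sites assigned to other members contribute zero. By (3), the total is negligible.

Suppose that $\sqrt s\le N^{-85}$. Then $\mu^*-\mu_0^*$ is a sum of signed measures, each of radius at most $N^{84}$ and with vanishing moments below order $N^2$. Their total variation norms sum to at most $4$. By Lemma A.3(b,c), the entropy difference is again negligible.

*Matching more moments.* The signed measure $\sigma=\mu^*-\mu_0^*$ is supported in $[-N^{93},N^{93}]$. Let $P_j$ be the Lagrange basis polynomials for the $2K$ nodes. Then
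$$|P_j(0)|=\binom{2K}{K+j}\Big/\binom{2K}{K}\le1,$$
so $|P_j(z)|\le(1+1/K)^{2K}\le e^2$ for $|z|\le N^{96}/K$. Cauchy's estimate and the vanishing moments of $\sigma$ give $|\int P_j\,d\sigma|\le e^{-N^2}$. The symmetric measure
$$\eta_\mu=\sum_j\Big(\int P_j\,d\sigma\Big)\delta_{jN^{96}}$$
has the same moments as $\sigma$ below order $2K$.

By counting dimensions, there is a symmetric signed measure $\omega$ on the nodes, of norm $e^{-N^2}$, whose moments below order $K$ vanish. The children of $\mu$ are
$$\mu^*-\eta_\mu\qquad\text{and}\qquad\mu^*-\eta_\mu+\omega .$$

All children have the same moments below order $K$. By Lemma A.3(b), their entropy differences are negligible, hence at most $e^{-2001N^{5/4}}$. The new weights are at least $e^{-2N^{1.2}}$, and the new spacings are at least $e^{-5N^2/2}$. The added mass is at most $N^7e^{-N}$ and lies in the stated region. Since $N^{99}\le(N^{5/4})^{80}$ and $2N\le N^{5/4}$, the new family is good. ∎

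*Proof of Theorem 4.2.* The singleton $\{\pi\}$ is $N_0$-good for every large $N_0$. Iterate Proposition 4.4 with $N_{n+1}=N_n^{5/4}$.

Along each branch of the resulting binary tree, the measures increase to a finite measure. Distinct branches have distinct limits, because later stages do not change the measure on earlier intervals. Each limit integrates $\exp(|x|^{1/100})$, since
$$\sum_nN_n^7\exp(N_n^{0.99}-N_n)<\infty .$$

By monotone convergence, the limits have the same mass and the same moments. By Lemma A.3(b) and condition 3 of Definition 4.3, they have the same function $H$. Normalize them and apply the I–MMSE identity. The total added mass is less than $\delta$ if $N_0$ is large. ∎

The atoms can be removed. Adding an independent Gaussian of fixed variance to every law in the family preserves equality of the curves and membership in $\mathcal S_{1/100}$. It gives smooth, positive densities.

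## 5 Conclusion

Let $\gamma_*$ be the infimum of the exponents $\gamma$ for which the MMSE curve identifies laws within $\mathcal S_\gamma$. We have shown that $1/100\le\gamma_*\le1$, and that the corresponding threshold for the low-SNR expansion is exactly $1$. We have not optimized the constant $1/100$ or determined $\gamma_*$. Our uniqueness proof also leaves asymmetric light-tailed priors open, because the contributions of opposite zeros of $M$ are then mixed.

## A Auxiliary lemmas and propositions

We begin with the tools for Theorem 4.1. The formal expansion of $M(z,s)$ is $\sum_kM_k(z)s^k$, where $M_k=(-1/2)^kM^{(2k)}/k!$. It may diverge, so we work with the truncations $M^{[n]}=\sum_{k<n}M_ks^k$.

Fix a zero $z_0$ of $M\tilde M$ and a small circle $\mathcal C$ around it, with no other zero on or inside $\mathcal C$. For small complex $s\ne0$ and $n=\lfloor1/|s|\rfloor$, put
$$\mathcal R(s)=\frac1{2\pi i}\oint_{\mathcal C}\frac{(\partial_zM^{[n]})^2}{M^{[n]}}\,e^{-z^2/(2s)}\,dz.\tag{4}$$
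Define $\tilde{\mathcal R}$ in the same way from $\tilde M$.

**Proposition A.1.** *Under the hypotheses of Theorem 4.1, $\mathcal R(s)-\tilde{\mathcal R}(s)=O(e^{-L/|s|})$ as $s\to0$, for every $L$.*

**Lemma A.2.** *If $M(z_0)\ne0$, then $\mathcal R(s)=0$ for small $s$. Otherwise write*
$$M(z_0+x)=g_0x^m\exp(g_1x+g_2x^2+g_3x^3+\cdots),$$
*and let $x_m$ be the largest root of $\mathrm{He}_m$. Along $\sqrt s=-z_0\eta$, $\eta\downarrow0$, there is a constant $c_*\ne0$ such that*
$$e^{z_0^2/(2s)}\mathcal R(s)=c_*\eta^{m-1}e^{x_m/\eta}\times\begin{cases}1+3(z_0g_3-g_2)s+O(s^2),&m=1,\\ 1-z_0x_mg_2\sqrt s+O(s),&m\ge2.\end{cases}$$

The remaining statements serve Theorem 4.2. We write $\|\cdot\|$ for the total variation norm and $\hat g(z)=\int e^{izu}g(u)\,du$.

**Lemma A.3.** *Let $\mu,\mu'$ be positive measures of mass at most $2$ with finite second moments.*

*(a) If $\mu=\sum_{i=1}^n\mu_i$ and the supports are pairwise at least $G$ apart, then $|H_\mu-\sum_iH_{\mu_i}|\le4ne^{-sG^2/16}$.*

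*(b) We have*
$$|H_\mu-H_{\mu'}|^2\le C\|p_\mu-p_{\mu'}\|_1\int\sqrt{p_\mu+p_{\mu'}}\,dy.$$
*The last integral is at most $Cn$ if the measures consist of $n$ atoms in total. For fixed $s$, it is also bounded in terms of their second moments.*

*(c) Suppose that a signed measure $\sigma$ is supported in an interval of radius $r$ and has vanishing moments below order $l\in\mathbb N$. Then $\|p_\sigma\|_1\le\|\sigma\|(\sqrt s\,r)^l$.*

**Lemma A.4.** *Let $\mu$ be a finitely supported law with all weights at least $e^{-W}$, $W\ge1$. Then $H_\mu$ extends holomorphically to $|\operatorname{Im}u|\le1/(3W)$, with modulus at most $CW$. The bound does not depend on the positions of the atoms.*

We now define the clusters. For a large integer $K$, put $b_j=\binom{2K}{K+j}/\binom{2K}{K}$. For $x\ge0$, define
$$\begin{gathered}\rho=\frac1{2K}\sum_{0<|j|\le K}\delta_j,\qquad \rho_0=\rho+\frac1{4K}\sum_{|j|\le K}(-1)^jb_j\delta_j,\\ \rho_x=\frac{x\rho+\rho_0}{x+1},\qquad R_x=H_\rho-H_{\rho_x}.\end{gathered}\tag{5}$$
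The measures $\rho,\rho_x$ are symmetric laws with the same moments below order $2K$. The weights of $\rho_x$ are at least $1/(4K(x+1))$. Furthermore,
$$|R_x|\le\log(2K+1),\qquad R_0(+\infty)\ge1/K.\tag{6}$$
The first bound holds because the mutual information of either input lies in $[0,\log(2K+1)]$. For the second, $\Phi(1+a)\ge a+a^2/3$ on $|a|\le1/2$ gives
$$2K R_0(+\infty)=\sum_j\Phi\big(2K\rho_0(\{j\})\big)\ge-1+\frac1{12}\sum_{j\ne0}b_j^2,$$
and the right side tends to infinity with $K$.

The next lemma combines these responses into a kernel that resolves frequencies up to $\Lambda^2$ at cost $e^{O(\Lambda)}$.

**Lemma A.5.** *Let $\Lambda$ be large and $K\le\Lambda^3$. There are a signed measure $\kappa$ on $[0,e^{2\Lambda}]$ with $\|\kappa\|\le e^{11\Lambda}$, and a real function $k$ supported in $[-1,\log\Lambda]$ with $|k|\le\Lambda^5$, such that*
$$\sup_t\Big|k(t)-\int R_x(t+\log2\Lambda)\,\kappa(dx)\Big|\le e^{-c\Lambda^2}\tag{7}$$
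*and*
$$|\hat k(z)|\ge\Lambda^{-4}\quad\text{for }\ |\operatorname{Re}z|\le\Lambda^2,\ \ -\tfrac14\le\operatorname{Im}z\le\Lambda^{4/3}.\tag{8}$$

**Proposition A.6.** *Let $N$ be large and $K=\lceil N^{5/2}\rceil$. Let $\Delta$ be holomorphic and bounded by $N^2$ on $|\operatorname{Im}u|\le1/(4N)$. On $\mathbb R$, suppose that it is real, that $|\Delta|\le e^{-2000N}$, and that $|\Delta|\le e^{-N^2/4}$ outside $[1,4N^2-1]$. Then*
$$\Delta(u)=\sum_{i\le N^5}a_iR_{x_i}(u-v_i)+\text{negligible},$$
*where $\sum_i|a_i|\le e^{-2N}$, $0\le x_i\le e^{N^{1.2}}$ and $-2\log N\le v_i\le5N^2$.*

## B Proofs

### B.1 Proof of Proposition A.1

In this proof, constants may depend on the priors, the compact set under consideration, $\varepsilon$ and $L$.

*Coefficient bounds.* Since $M$ is entire, Cauchy's estimate gives $|M_k|\le C\varepsilon^kk!$ on compact sets, for every $\varepsilon>0$. Consequently, for fixed $L\ge2$ and $|s|\le L/n$, we have $M^{[n]}=M+O(1/n)$ on compact sets.

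Thus $A^{[n]}=(\partial_zM^{[n]})^2/M^{[n]}$ is uniformly bounded for such $s$ and large $n$, on compact sets free of zeros of $M$. Its first $n$ Taylor coefficients in $s$ are the coefficients $A_k(z)$ of the formal expansion of $A$. Cauchy's estimate in $s$ gives, on these sets,
$$|A_k|\le C\varepsilon^kk!,\qquad \Big|A^{[n]}-\sum_{k<n}A_ks^k\Big|\le CL^{-n}\quad(|s|\le1/n).\tag{9}$$

*The low-SNR expansion.* In (2), the region $|Z|>s^{-1/4}$ contributes
$$\mathbb E\big[\mathbb E[X\mid Y_s]^2;\ |Y_s|>s^{-1/4}\big],$$
which is $O(s^p)$ for every $p$. On the complement we apply Taylor's theorem, since $A$ is smooth on $[-1,1]\times[0,1]$.

Put $D_k=A_k-\tilde A_k$. These functions are meromorphic and, by symmetry, even. Write $D_k(w)=\sum_jd_{kj}w^{2j}$ near zero. The hypothesis becomes
$$\sum_{k+j=p}(2j-1)!!\,d_{kj}=0\qquad\text{for every }p.\tag{10}$$

*Continuation around $z_0$.* For an integer $l\le0$, define
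$$B_l(z)=\sum_{k\ge0}\int_0^zD_k(w)\frac{((z^2-w^2)/2)^{k-l}}{(k-l)!}\,dw .$$
By (9), this series converges and continues analytically along every path that avoids the zeros of $M\tilde M$. We have
$$\int_0^zw^{2j}\frac{((z^2-w^2)/2)^r}{r!}\,dw=\frac{(2j-1)!!}{(2j+2r+1)!!}\,z^{2j+2r+1}.$$
Together with (10), this shows that $B_l=0$ near zero, hence along every such path.

Subtract the values along two paths that differ by the loop $\mathcal C$. This shows that the entire function
$$V_l(\xi)=\sum_{k\ge\max(l,0)}\oint_{\mathcal C}D_k(w)\frac{(\xi-w^2/2)^{k-l}}{(k-l)!}\,dw$$
vanishes identically for $l\le0$. Since $V_l'=V_{l+1}$, it vanishes for every integer $l$.

Expanding the exponential and using $V_l(0)=0$ gives
$$\oint_{\mathcal C}\sum_{k<n}D_ks^ke^{-w^2/(2s)}dw=-\sum_{l<n}s^l\sum_{k\ge n}\oint_{\mathcal C}D_k\frac{(-w^2/2)^{k-l}}{(k-l)!}\,dw .$$
Let $W=\max_{\mathcal C}|w|^2/2$ and take $\varepsilon\le1/(2W)$. Since $(k-l)!\ge(k-n)!\,(n-l)!$, the right side has modulus at most
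$$Ce^{W/|s|}\,|s|^nn!\,\varepsilon^n(1-\varepsilon W)^{-n-1}.$$
For $n=\lfloor1/|s|\rfloor$ we have $|s|^nn!\le1$. As $\varepsilon$ is arbitrary, this bound and the second estimate in (9) prove the proposition. ∎

### B.2 Proof of Lemma A.2

For each fixed $p$, the coefficient bound gives $M^{[n]}=\sum_{k<p}M_ks^k+O(|s|^p)$ on compact sets. By Rouché's theorem, $M^{[n]}$ has exactly $m$ zeros inside $\mathcal C$, and none if $M(z_0)\ne0$. A simple zero $\zeta$ contributes
$$\partial_zM^{[n]}(\zeta,s)\,e^{-\zeta^2/(2s)}$$
to (4). The terms claimed in the lemma depend on only finitely many Taylor coefficients of $M$ at $z_0$. We may therefore compute them using the exact backward heat flow of a Taylor polynomial.

Suppose that $m=1$. Expand around the moving zero $\zeta(s)$, with coefficients $g_j(s)$. Matching the powers $x^{-1},x^0,x^1$ in (1) gives
$$\zeta'=g_1,\qquad g_0'/g_0=\tfrac12g_1^2-3g_2,\qquad g_1'=-6g_3 .$$
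In terms of the coefficients at $s=0$, it follows that $\zeta=z_0+g_1s-3g_3s^2+O(s^3)$. The residue is
$$g_0e^{-z_0^2/(2s)-z_0g_1}\big(1+3(z_0g_3-g_2)s+O(s^2)\big).$$

Suppose that $m\ge2$. At $z=z_0+\sqrt s\,w$, the flow equals
$$g_0s^{m/2}\Big[\mathrm{He}_m(w)+\sqrt s\,g_1\mathrm{He}_{m+1}(w)+s\big(g_2+\tfrac12g_1^2\big)\mathrm{He}_{m+2}(w)+O(s^{3/2})\Big].$$
At a root $x$ of $\mathrm{He}_m$, put $h=\mathrm{He}_m'(x)\ne0$. The Hermite recurrences give
$$\mathrm{He}_m''(x)=xh,\quad \mathrm{He}_{m+1}(x)=-h,\quad \mathrm{He}_{m+1}'(x)=0,\quad \mathrm{He}_{m+2}(x)=-xh.$$
The corresponding zero is simple and lies at $w=x+g_1\sqrt s+xg_2s+O(s^{3/2})$. Its residue is
$$g_0h\,s^{(m-1)/2}\exp\Big(-\frac{z_0^2}{2s}-\frac{z_0x}{\sqrt s}-z_0g_1-\frac{x^2}2\Big)\big(1-z_0xg_2\sqrt s+O(s)\big).$$
Along $\sqrt s=-z_0\eta$, the root $x_m$ dominates all the others exponentially. ∎

### B.3 Proof of Lemma A.3

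(a) Put $p_i=p_{\mu_i}$ and $q_i=p_\mu-p_i$. Then
$$0\le\sum_iH_{\mu_i}-H_\mu=\sum_i\int p_i\log(1+q_i/p_i)\le\sum_i\int\sqrt{p_iq_i}.$$
Consider the $\sqrt sG/2$-neighbourhood of $\sqrt s\operatorname{supp}\mu_i$. The mass of $q_i$ inside it and the mass of $p_i$ outside it are each at most $2e^{-sG^2/8}$. Apply Cauchy–Schwarz on both sets.

(b) The densities take values in $[0,1]$, where
$$|\Phi(a)-\Phi(b)|\le C|a-b|^{3/4}\le C|a-b|^{1/2}(a+b)^{1/4}.$$
Cauchy–Schwarz gives the inequality. The two bounds on the last integral follow from subadditivity of the square root and from $(\int\sqrt p)^2\le\pi\int(1+y^2)p$.

(c) Expand the translate of $\varphi$ in $L^1$ about the centre of the interval. The terms below order $l$ cancel, and $\|\varphi^{(l)}\|_1\le\sqrt{l!}$ bounds the remainder. ∎

### B.4 Proof of Lemma A.4

Write $\mu=\sum_iw_i\delta_{x_i}$, and let $d(y)$ be the distance from $y$ to the support. Put
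$$E_i=\tfrac12\big((y-x_i)^2-d(y)^2\big),\qquad \Sigma(s)=\sum_iw_ie^{-sE_i}.$$
A change of variables gives
$$H_\mu(\log s)=-\int\sqrt{\frac s{2\pi}}\,e^{-sd^2/2}\,\Sigma(s)\Big(\log\Sigma(s)-\frac{sd^2}2-\frac{\log2\pi}2\Big)dy .$$

Let $s=\sigma+i\tau$ with $\sigma>0$. Then $e^{-W}\le\Sigma(\sigma)\le1$. For the probabilities $\pi_i=w_ie^{-\sigma E_i}/\Sigma(\sigma)$, Jensen's inequality gives
$$\sum_i\pi_i\sigma E_i\le-\log\Sigma(\sigma)\le W.$$
Hence $|\Sigma(s)/\Sigma(\sigma)-1|\le W|\tau|/\sigma\le1/2$ when $|\arg s|\le1/(3W)$.

The integrand is therefore holomorphic in this sector. Its modulus is at most $C(W+\sigma d^2)$ times the density of $X+Z/\sqrt\sigma$, where $X\sim\mu$. Under that density, $\mathbb E\sigma d^2\le1$. This gives the bound, and locally uniform domination gives holomorphy of the integral. ∎

### B.5 Proof of Lemma A.5

Write $p=p_\rho$, $q=p_{\rho_0}$ and $r=q/p$. Then $q=\varphi/(4K)+q_1$ with $p/2\le q_1\le3p/2$. Define
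$$f(\lambda)=\frac{\sin(3\Lambda\lambda)}{\pi\lambda}e^{-\lambda^2},\qquad F(r)=r f(\log4r-\Lambda),\qquad k_0(s)=4K\int pF(r)\,dy .$$

*Step 1: $k_0$ is a mixture of responses.* On $|\arg r|\le\pi$, the function $F''$ decays faster than every power at $0$ and at $\infty$. Cauchy's formula gives the Stieltjes representation
$$F''(r)=\int_0^\infty\frac{\varpi(x)}{x+r}\,dx,\qquad \varpi(x)=\frac{F''(xe^{-i\pi})-F''(xe^{i\pi})}{2\pi i}.$$
The function $\varpi$ is real. It has integral zero because $rF''(r)\to0$, and it satisfies
$$|x\varpi(x)|\le C\Lambda^3e^{3\pi\Lambda}e^{-(\log4x-\Lambda)^2/2}.\tag{11}$$

A direct calculation gives
$$(x+1)R_x=\int p\,\Phi(x+r)\,dy-\Phi(x+1)+\int(q-p)\log p\,dy .$$
The function $\int\Phi(x+r)\varpi(x)\,dx$ differs from $F(r)$ by an affine function of $r$, and $\int p(r-1)=0$. Therefore
$$4K\int_0^\infty(x+1)R_x\varpi(x)\,dx=k_0-4KF(1).$$
Let $\kappa(dx)=4K(x+1)\varpi(x)\,dx$ on $[0,e^{2\Lambda}]$. Since $3\pi+1<11$, (11) and (6) give $\|\kappa\|\le e^{11\Lambda}$ and $\int R_x\,d\kappa=k_0+O(e^{-c\Lambda^2})$.

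*Step 2: the shape of $k_0$.* Put
$$L(s,y)=\frac s2-\log\cosh(\sqrt s\,y),\qquad \Omega(s)=\exp\Big(-\tfrac12\big(\Lambda-\tfrac s2-2\big)_+^2\Big).$$
We have $Kp/\varphi=\sum_{j=1}^Ke^{-sj^2/2}\cosh(j\sqrt sy)$, whose first term is $e^{-L}$. In particular $\log4r\le s/2+2$. For every real $a\le s/2+2$,
$$|f(a-\Lambda)|+|f'(a-\Lambda)|\le C\Lambda^2\Omega(s).$$

If $s\ge\Lambda$ and $|y|\le\sqrt s/4$, then $L\ge s/4$ and $Kp/\varphi=e^{-L}(1+O(e^{-s}))$. It follows that
$$\log4r=L+O(e^{-s/4}),\qquad 4Kq=\varphi\,\big(1+O(e^{-s/4})\big).\tag{12}$$

At every $y$, either $4Kq\le2\varphi$ or $r\le3$. Thus any region $|y|>y_0$ contributes to $k_0$ at most
$$C\Lambda^2\Omega(s)e^{-y_0^2/2}+e^{-c\Lambda^2}.\tag{13}$$

For $s<\Lambda$, the bound on $\log4r$ gives $k_0=O(e^{-c\Lambda^2})$. For $s>\Lambda^2$, the same follows from (12) and (13) with $y_0=\sqrt s/4$. Define $k(t)=k_0(2\Lambda e^t)$ when $\Lambda\le2\Lambda e^t\le\Lambda^2$, and $k(t)=0$ otherwise. This proves (7) and the support claim, and $|k|\le4K\sup|f|\le\Lambda^5$.

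For $z$ as in (8) and $s\in[\Lambda,\Lambda^2]$, we have
$$\Omega(s)(s/2\Lambda)^{-\operatorname{Im}z}\le e^{C\Lambda^{2/3}}.\tag{14}$$
Indeed, if $d=\Lambda-s/2\ge0$, the second factor is at most $e^{2\Lambda^{1/3}d}$, and otherwise it is at most $\Lambda$. Combining (12)–(14) gives
$$\hat k(z)=\int_{|y|\le\sqrt\Lamb/4}\varphi(y)\int_\Lambda^{\Lambda^2}\Big(\frac s{2\Lambda}\Big)^{iz}f(L-\Lambda)\,\frac{ds}s\,dy+O(e^{-\Lambda/40}).\tag{15}$$

*Step 3: the inner integral.* Fix $|y|\le\sqrt\Lambda/4$. On the rectangle $\Lambda\le\operatorname{Re}s\le\Lambda^2$, $|\operatorname{Im}s|\le1$, we have $|\operatorname{Im}(\sqrt sy)|\le1/8$. Hence $L$ is holomorphic there, and $|\partial_sL-\frac12|\le\frac18$. The function $L-\Lambda$ has exactly one zero in the rectangle, at a point $S=S(y)\in[2\Lambda,4\Lambda]$.

Move the contour to the lower edge, and split the sine in $f$ into two exponentials. Move the term containing $e^{3i\Lambda(L-\Lambda)}$ to the upper edge, crossing its pole at $S$.

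On the horizontal edges, the relevant exponential is at most $e^{-9\Lambda/8}$, while $|\operatorname{Re}z\cdot\arg s|\le\Lambda$. The remaining factors are bounded using (14). On the vertical edges, the Gaussian factor makes the integrand $O(e^{-c\Lambda^2})$. Thus
$$\hat k(z)=\Psi(z)+O(e^{-\Lambda/40}),\qquad \Psi(z)=\int_{|y|\le\sqrt\Lambda/4}\frac{(S/2\Lambda)^{iz}}{S\,\partial_sL(S,y)}\,\varphi(y)\,dy,$$
and $\Psi(0)\ge1/(5\Lambda)$.

*Step 4: the lower bound.* We use the classical monotonicity argument for zero-free Fourier transforms (Pólya, 1918). For $y>0$, substitute $t=\log(S(y)/2\Lambda)$. Then
$$\Psi(z)=\int_0^\infty e^{izt}\psi(t)\,dt,\qquad \psi(t)=\frac{2\varphi(y)}{\sqrt S\tanh(\sqrt Sy)},$$
with $\psi=0$ beyond the range of the substitution.

Both $y$ and $S=2\Lambda e^t$ increase with $t$, so $e^{t/2}\psi(t)$ decreases. Write it as $\nu((t,\infty))$ for a positive measure $\nu$. Then
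$$(\tfrac12-iz)\Psi(z)=\int\big(1-e^{-(1/2-iz)x}\big)\,\nu(dx).$$
For $\operatorname{Im}z\ge-1/4$, the real part of the right side is at least
$$\int(1-e^{-x/4})\,\nu(dx)=\frac14\int e^{t/4}\psi(t)\,dt\ge\frac{\Psi(0)}4 .$$
Hence $|\Psi(z)|\ge1/(40\Lambda^3)$ on the stated rectangle, which proves (8). ∎

### B.6 Proof of Proposition A.6

*Step 1: localization.* Put
$$\chi(u)=N\int_0^{4N^2}\varphi(N(u-w))\,dw,\qquad D=\Delta\chi.$$
The difference $\Delta-D$ is negligible. Also $|\chi(u+iy)|\le2\chi(u)$ for $|y|\le1/(4N)$. A contour shift therefore gives, for real $\tau$,
$$|\hat D(\tau)|\le N^C\min\big(e^{-2000N},\,e^{-|\tau|/(4N)}\big).\tag{16}$$
For real $a$, direct integration gives
$$|\hat D(\tau+ia)|\le e^{a^2/(2N^2)}\int_0^{4N^2}e^{-aw}\,dw.\tag{17}$$

*Step 2: division in frequency bands.* For $1\le j\le J=\lceil N^{1/6}\rceil$, take $k_j,\kappa_j$ from Lemma A.5 with $\Lambda_j=jN$. Put $m_0=0$ and
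$$m_j(z)=\frac1N\int_{-\Lambda_j^2/2}^{\Lambda_j^2/2}\varphi\Big(\frac{z-\tau}N\Big)d\tau .$$
Splitting at $|\tau|=\Lambda_j^2/4$ and using (16), we get
$$\int|\hat D|\,(1-m_j)\le N^Ce^{-j^2N/16}.\tag{18}$$
Define the real functions
$$G_j(v)=\frac1{2\pi}\int_{-\Lambda_j^2}^{\Lambda_j^2}\frac{\hat D(\tau)\,(m_j-m_{j-1})(\tau)}{\hat k_j(\tau)}\,e^{-i\tau v}\,d\tau .$$
For $|\tau|\ge\Lambda_j^2$ we have $m_j(\tau)\le e^{-N^2/8}$. Fourier inversion and (18), with $j=J$, show that $D-\sum_jG_j*k_j$ is negligible. By (8), (16) and (18),
$$\sup|G_j|\le N^C\exp\big(-N\max\{2000,(j-1)^2/16\}\big).\tag{19}$$

*Step 3: restricting the dilations.* By (8), we may move the contour that defines $G_j$ within $-1/4\le\operatorname{Im}z\le N^{4/3}$. We estimate the integrand using (17) and $|m_j(\tau+ia)|\le e^{a^2/(2N^2)}m_j(\tau)$.

- For $v\le-1$, move to $\operatorname{Im}z=N^{4/3}$. The horizontal edge contributes at most $N^C\exp(N^{2/3}-N^{4/3})$.
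- For $v\ge5N^2$, move to $\operatorname{Im}z=-1/4$. The horizontal edge contributes at most $N^Ce^{-N^2/4}$.

In both cases the vertical edges contribute at most $N^C\exp(N^{2/3}-N^2/8)$. We may thus restrict $G_j$ to $[-1,5N^2]$ at a negligible cost.

Now substitute (7). Up to a negligible error, $\Delta$ is the integral of $R_x(\,\cdot-v)$ against a signed measure on
$$0\le x\le e^{N^{1.2}},\qquad -2\log N\le v\le5N^2.$$
By (19), its norm is at most
$$N^C\sum_{j\le J}\exp\Big(N\big(11j-\max\{2000,(j-1)^2/16\}\big)\Big)\le e^{-2N}.$$
Here the coefficient of $N$ is at most $-3$. This follows from the first entry of the maximum for $j\le181$, and from the second for $j\ge182$.

*Step 4: finitely many clusters.* Divide $I=[-10\log N,6N^2]$ into at most $7N^{3.3}$ intervals of length at most $N^{-1.3}$. By Lemma A.4, every response in use is holomorphic and bounded by $CN^{1.2}$ on a strip of half-width $1/(6N^{1.2})$. On each interval, it differs negligibly from its Taylor polynomial of degree $\lceil N^{1.4}\rceil$.

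In total there are fewer than $N^5-1$ Taylor coefficients. By Carathéodory's theorem, a signed measure with at most $N^5$ atoms and no larger norm reproduces all of them. The resulting error on $I$ is negligible.

To the left of $I$, we have $Ke^{(u-v)/2}\le1/N$, so every response is negligible by Lemma A.3(b,c). To the right of $I$, we have $u-v\ge N^2$. By Lemma A.3(a), every response there differs negligibly from its value at the right endpoint. The error is therefore negligible on all of $\mathbb R$. ∎
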